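# No recursive bound on the data needed to learn type-logical grammars from term-labeled strings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fulop showed that, under a finitarity condition, the $k$-valued lexicons found by his discovery procedure are identifiable in the limit from sentences labeled by lambda terms. It is shown here that no recursive function of the size of the lexicon bounds the length of the sentences a learner must see, when the terms carry no subterm types. This holds over a fixed vocabulary, for lexicons of least cardinality, and for all learners, computable or not. Two types per word suffice in the non-associative Lambek calculus with one pair of unary modalities, and three suffice without modalities. For the same calculi, without structural rules, two upper bounds locate the difficulty. Inequivalent lexicons with one type per word differ on a sentence of at most exponential length. If the data also show constituent structure, a doubly exponential bound holds however many types a word has.

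## 1 Introduction

A *term-labeled string* pairs a sentence with a lambda term that displays the composition of its meaning. Fulop [8] proposed such pairs as the input to semantic bootstrapping, and gave a procedure OUTL for discovering lexicons from them. He showed that the $k$-valued lexicons in its range are learnable whenever the logic is decidable and the correspondence between syntactic and semantic types is finitary. The proof finds a point in the data beyond which all proper sublanguages of the target have been excluded. We ask how late that point can come.

One would expect a moderate answer. A term and a word order together seem to be little less than a functor-argument structure. The structures of a classical categorial grammar form a regular tree language, for which such bounds are computable. However, when a word is repeated, a term-labeled string does not say which occurrence in the term goes with which occurrence in the string. This omission turns out to rule out every recursive bound.

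The known lower bounds for $k$-valued classical grammars learned from structures concern running time [6]. From bare strings, even rigid non-associative Lambek grammars are unlearnable [3]. For unrestricted context-free grammars, undecidability has been used to obtain lower bounds on data by de la Higuera [7], whose argument we follow in our last step, and recently for language generation [2]. None of these results applies to a learner who is given the term and whose vocabulary and degree of ambiguity are fixed.

The plan is as follows:

- Proofs are put in a normal form that can be read off the term, and a criterion is given for a language to have a least-cardinality lexicon in the range of OUTL.
- It is shown that the sentence length needed for learning has no recursive bound, for 2-valued lexicons with modalities and for 3-valued lexicons without them (Theorem 4.6 and Corollary 4.7).
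- Elementary bounds are proved for 1-valued lexicons (Theorem 4.8), and for the term-labeled trees used in Fulop's later work [9] (Theorem 4.9).

All of these theorems concern logics without structural rules.

## 2 Type-logical grammar

**Definition 2.1** Types are built from primitive types, among them $s$, with $/$, $\backslash$, $\Diamond$ and $\Box$. A *lexicon* $G$ assigns a finite set $I_G(v)$ of types to each word $v$ of a finite vocabulary. A pair $(v,A)$ with $A\in I_G(v)$ is an *entry*. The lexicon is *$k$-valued* if no word has more than $k$ types, and *rigid* if it is 1-valued. Its *size* $\|G\|$ is the number of occurrences of primitive types and operators in its entries.

**Definition 2.2** The logic $\mathrm{NL}\Diamond$ has the axioms $A\Rightarrow A$, Cut, the rules

$$\frac{\Delta\Rightarrow B\quad \Gamma[A]\Rightarrow C}{\Gamma[(A/B\circ\Delta)]\Rightarrow C}\qquad \frac{(\Gamma\circ B)\Rightarrow A}{\Gamma\Rightarrow A/B}$$

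with their mirror images for $B\backslash A$, and the rules

$$\frac{\Gamma[\langle A\rangle]\Rightarrow B}{\Gamma[\Diamond A]\Rightarrow B}\qquad\frac{\Gamma\Rightarrow A}{\langle\Gamma\rangle\Rightarrow\Diamond A}\qquad\frac{\Gamma[A]\Rightarrow B}{\Gamma[\langle\Box A\rangle]\Rightarrow B}\qquad\frac{\langle\Gamma\rangle\Rightarrow A}{\Gamma\Rightarrow\Box A}.$$

NL is its fragment without modalities. The classical logic AB is NL without the right rules.

Cut can be eliminated [17], and a sequent has finitely many cut-free proofs. We write $A^\circ$ for $A$ with its modal operators erased. Erasing the modal operators and the brackets $\langle\,\rangle$ turns a proof in $\mathrm{NL}\Diamond$ into a proof in NL.

## 3 Lexicons and semantic data

### 3.1 Terms and phrases

Proofs receive linear lambda terms in the usual way. The left slash rules introduce applications, the right slash rules introduce abstractions, and the modal rules leave the term unchanged. Terms are taken in $\beta\eta$-normal form and carry no types on their subterms. In the terminology of [8] they are *unsubtyped*.

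**Definition 3.1** Let $T$ be a binary tree with words at its leaves. Replace each word by one of its types in $G$, obtaining an antecedent $\Gamma$ without brackets $\langle\,\rangle$. Suppose $\Gamma\Rightarrow s$ has a proof whose term, with each word put as a constant for its variable, is $M$. Then $G$ generates the *term-labeled tree* $(M,T)$ and the *term-labeled string* $(M,\sigma)$, where $\sigma$ is the yield of $T$. The set of these term-labeled strings is $\Lambda L(G)$. The *length* of an example is its number of words.

The examples of any given length form a finite set, computable from $G$.

Call a string $\mu$ of modal operators *balanced* if it is well parenthesized, with $\Diamond$ opening and $\Box$ closing. It may be empty.

**Definition 3.2** The *phrases* of $G$ are triples consisting of a term, a tree and a type. Each entry $(v,A)$ gives a phrase $(v,v,A)$. Suppose that $(E_1,T_1,\mu(C/B))$ and $(E_2,T_2,A)$ are phrases, that $\mu$ is balanced, and that $\xi:A\Rightarrow t:B$ is provable with $t$ normal. Then
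$$\big(E_1(t[E_2/\xi]),\ [T_1,T_2],\ C\big)$$
is a phrase. The same holds with $B\backslash C$ for $C/B$ and $[T_2,T_1]$ for $[T_1,T_2]$. Such a combination is a *step*, and $t$ is its *coercion*.

The next lemma is a version, with terms, of the normal forms behind the context-freeness of non-associative grammars [13,11].

**Lemma 3.3** *$G$ generates $(M,T)$ if and only if it has a phrase $(M,T,A)$ such that $A\Rightarrow s$ is provable. The same holds with any primitive type in place of $s$.*

**Proof.** A cut-free NL proof of $A^\circ\Rightarrow s$ can only be an axiom, so any proof of $A\Rightarrow s$ has the identity term. The "if" direction now follows by Cut.

Conversely, take a cut-free proof of $\Gamma[(\xi_1:A_1\circ\xi_2:A_2)]\Rightarrow s$, and follow the displayed binary node upward. Each rule passes the node to exactly one premise, until a left slash rule removes it. Say that this is the rule for $/$.

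Below that inference, only left modal rules have acted inside the node. Hence $A_1=\mu(C/B)$ with $\mu$ balanced. The minor premise, followed by the modal inferences that acted on $A_2$, gives a proof of $\xi_2:A_2\Rightarrow t:B$.

Now continue downward from the major premise, with $\xi:C$ in place of the node, omitting the inferences that acted inside it. This gives a proof of $\Gamma[\xi:C]\Rightarrow s$. Substituting $\xi_1t$ for $\xi$ in its term gives the original term.

Thus two sister leaves that carry phrases can be replaced by one leaf that carries a phrase. Induction on the number of leaves completes the proof. □

**Lemma 3.4** *The term of a compound phrase is normal, and it determines $E_1$, $E_2$ and $t$ independently of the lexicon.*

**Proof.** Phrase terms are closed and headed by constants, so a step creates no redex. The coercion contains no constants and contains $\xi$ once. The term $E_2$ is either a constant or an application with constants on both sides. So $E_2$ is the smallest subterm of $t[E_2/\xi]$ that contains all its occurrences of constants. □

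What the term leaves undetermined is the choice of entries, and with it the direction of each step.

### 3.2 The discovery procedure

We recall the definitions of [8], which build on Buszkowski and Penn [5]. A *general form* lexicon for a finite sample $D$ is read off from one proof for each example. Apart from $s$, its primitive types are variables, distinct wherever the proofs allow.

A substitution is an *optimal unifier* if it is a most general unifier for the identifications it makes among the types of each word, and leaves no word with two distinct unifiable types. The set $\mathrm{OUTL}(D)$ consists of the optimal unifications of the general form lexicons. All its members generate $D$. Those with the fewest entries form $\mathrm{LCTL}(D)$.

For the negative result in $\mathrm{NL}\Diamond$, we allow modal operators only as a single prefix $\Diamond\Box$ on an occurrence of a primitive type. Each semantic type then has finitely many syntactic counterparts, so the finitarity condition of [8, Def. 3.2] holds.

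Call a phrase *plain* if in each of its steps $\mu$ is empty, $t=\xi$, and $A$ is $B$ or $\Diamond\Box B$. The following argument is in the style of Kanazawa [12].

**Lemma 3.5** *Suppose that every member of $\Lambda L(G)$ comes from a plain phrase of type $s$. Suppose also that some finite $D_0\subseteq\Lambda L(G)$ is generated by no lexicon with fewer entries than $G$. Then there is $\hat G\in\mathrm{Rng}(\mathrm{LCTL})$ with $\Lambda L(\hat G)=\Lambda L(G)$, and a substitution maps the entries of $\hat G$ bijectively onto those of $G$. In particular $\|\hat G\|\le\|G\|$.*

**Proof.** Fix one plain phrase for each example. The *address* of a subphrase is its head entry together with the number of arguments that entry has taken. A *link* is either the pair of addresses combined in a step or the address of a whole sentence. There are finitely many links. Choose a finite $D$ with $D_0\subseteq D\subseteq\Lambda L(G)$ whose fixed phrases exhibit every link that occurs in any fixed phrase. By the assumption on $D_0$, they use every entry.

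Form a general form lexicon from these phrases. In each step, put a fresh variable $\alpha$ for $B$, and give the argument the type $\alpha$ or $\Diamond\Box\alpha$ as appropriate. A substitution maps this lexicon onto $G$. Let $\hat G$ result from a most general unifier that identifies the types coming from the same entry of $G$. A further substitution maps $\hat G$ bijectively onto $G$, so $\Lambda L(\hat G)\subseteq\Lambda L(G)$.

The type equation required by each link holds in $\hat G$. Every fixed phrase can therefore be copied in $\hat G$, which gives the reverse inclusion.

If two types of a word in $\hat G$ were unifiable, a lexicon with fewer entries would generate $D_0$. So $\hat G\in\mathrm{OUTL}(D)$, and by the same minimality $\hat G\in\mathrm{LCTL}(D)$. □

## 4 Data requirements of optimally unified lexicons

### 4.1 A negative result

We pass from counter machines to sets of binary strings, and from these to word orders. The input $n$ of the machine must affect only the lengths of the types, since the numbers of words and entries have to stay fixed.

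**Definition 4.1** A *program* is a finite directed graph with an initial and a terminal node. Its edges are labeled $\mathrm{inc}_j$, $\mathrm{dec}_j$, $\mathrm{zero}_j$ (for $j=1,2$), $\mathrm{div}$ or $\mathrm{ndiv}$. Along a path from the initial to the terminal node, integer counters $c_1,c_2$ start at 0 and are changed by $\mathrm{inc}_j$ and $\mathrm{dec}_j$. The path is *$n$-correct* if

- $c_j>0$ before each $\mathrm{dec}_j$, and $c_j=0$ at each $\mathrm{zero}_j$;
- $n\mid c_1$ at each $\mathrm{div}$, and $n\nmid c_1$ at each $\mathrm{ndiv}$.

A *checker* is a nondeterministic finite automaton that reads paths, with states $q_1,\dots,q_r$. Each transition has a weight in $\{-1,0,1\}$. It may also carry one of the conditions $n\mid W$ and $n\nmid W$, where $W$ is the total weight up to and including that transition. The checker *$n$-accepts* a path if it has a run on it from $q_1$ to $q_r$ that has total weight 0 and meets all its conditions.

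Using weighted automata to detect faulty computations is a standard idea; see [10,1].

**Lemma 4.2** *There are a program and a checker such that*

(i) *the set $H$ of those $n\ge2$ for which an $n$-correct path exists is undecidable;*

(ii) *for every $n\geq 2$, the checker $n$-accepts exactly the paths that are not $n$-correct.*

**Proof.** There is a two-counter machine for which halting from the counter values $(n,0)$ is undecidable [16]. Our program begins with $\mathrm{inc}_1$, and then either returns to the start by $\mathrm{ndiv}$ or enters this machine by $\mathrm{div}$. An $n$-correct path thus enters the machine with values $(n,0)$. At the halting state the program has loops $\mathrm{dec}_1$ and $\mathrm{dec}_2$, and it ends with $\mathrm{zero}_1$, $\mathrm{zero}_2$. This gives (i).

The checker chooses one of three behaviors.

(a) It gives weight 1 to $\mathrm{inc}_j$ and $-1$ to $\mathrm{dec}_j$, and stops counting just before some $\mathrm{dec}_j$. The total is 0 exactly when $c_j=0$ there.

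(b) It counts in the same way up to some $\mathrm{zero}_j$, but gives weight 0 to a nonempty set of the increments. The total can be made 0 exactly when $c_j>0$ there.

(c) It follows $c_1$ along the whole path, and at one $\mathrm{div}$ or $\mathrm{ndiv}$ edge imposes the opposite condition.

All other weights are 0. Since paths are nonempty, the usual copying of first and last transitions provides a single initial state and a single final state.

No $n$-correct path is accepted. If a path violates a $\mathrm{dec}$ or $\mathrm{zero}$ requirement, the counters are nonnegative before the first such violation, so (a) or (b) accepts it. Any other incorrect path ends with $c_1=0$ and is accepted by (c). □

**Definition 4.3** A *pattern* is a string over $\{0,1,*\}$. It stands for the set of strings obtained by replacing each $*$ independently by 0 or 1. Consider a finite directed graph with a source, which has no incoming edge, and a sink, which has no outgoing edge. A *labeling* $S$ gives each edge $e$ a triple $(x,y,z)$ of patterns, and we put
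$$S(e)=y\cup z\cup xz,\qquad S(e_1\cdots e_\ell)=S(e_1)\cdots S(e_\ell).$$
A path from source to sink is *complete*.

The next lemma adapts two devices from Lisovik's theorem on the equivalence of finite substitutions [15,10,14]. States are coded by positions in a periodic word, and a shift by one period is absorbed at the first irregular factor. In those constructions the number of images of a letter grows with the instance. Here each edge of a fixed graph has only three patterns.

**Lemma 4.4** *There is a fixed graph with labelings $S_n,S_n'$, computable from $n\ge2$, such that*

(i) *every edge lies on a complete path, and the patterns contain both a bit and a $*$;*

(ii) *$S_n$ is obtained from $S'_n$ by replacing the pattern $x$ of one edge $e_0$ by the empty string $\varepsilon$;*

(iii) *$S_n(\pi)\subseteq S_n'(\pi)$ for all complete paths $\pi$, and equality holds for all of them if and only if $n\notin H$.*

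**Proof.** We first allow the extra letters $\#,q_1,\dots,q_r$. Put
$$\kappa=\#q_1\#q_2\cdots\#q_r,\qquad u=1\kappa\,(0\kappa)^{n-1}.$$
The blocks $0\kappa$ and $1\kappa$ are *cells*. Number the cells of $uuu\cdots$ from 0. Then cell $i$ begins with 1 exactly when $n\mid i$.

Let $\tau$ be a transition of the checker from $q$ to $q'$ with weight $\delta$. Let $z_\tau$ be the factor of $*\kappa*\kappa\cdots$ that starts with the letter $q$ of one cell and stops just before the factor $\#q'$ of the cell lying
$$6n+(4n+1)\delta$$
cells further on. This number is positive. If $\tau$ has the condition $n\mid W$ or $n\nmid W$, replace the last $*$ of $z_\tau$ by 1 or 0 respectively.

The graph is obtained from the program as follows.

- Put two edges in series before the initial node. The first is $e_0$, labeled $(\varepsilon,uu,\varepsilon)$ in $S_n$ and $(u,uu,\varepsilon)$ in $S_n'$. The second is labeled $(u,\varepsilon,1\#)$.
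- Replace each program edge by a chain. The chain has an edge labeled $(u,\varepsilon,z_\tau)$ for each transition $\tau$ that reads the program edge, followed by a closing edge labeled $(u,u^6,\#)$.
- After the terminal node, put an edge labeled $(u,\varepsilon,q_r(*\kappa)^{n-1})$.

Delete the edges that lie on no complete path. Then (i) and (ii) hold.

Let $\pi$ be a complete path, corresponding to a program path with $\ell$ edges. Let $P$ be the product of the sets on its edges after $e_0$. Then $S_n(\pi)=\{\varepsilon,uu\}P$ and $S'_n(\pi)=\{\varepsilon,u,uu\}P$.

*Claim 1: $S_n'(\pi)=S_n(\pi)\cup\{u^{6\ell+1}\}$.*

Consider a member of $uP$. If it takes the option $y$ on every edge after $e_0$, it is $u^{6\ell+1}$. Otherwise its first other option is an instance $\zeta$ of $z$, or is $u\zeta$, and the earlier options multiply to some $u^i$. The identities
$$u\cdot u^i\cdot\zeta=\varepsilon\cdot u^i\cdot u\zeta,\qquad u\cdot u^i\cdot u\zeta=uu\cdot u^i\cdot\zeta$$
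put the string in $S_n(\pi)$, with the later choices unchanged.

*Claim 2: $u^{6\ell+1}\in S_n(\pi)$ if and only if the checker $n$-accepts the program path.*

Take a factorization of $u^{6\ell+1}$ according to $S_n(\pi)$. Suppose its second factor is $\varepsilon$. Every later pattern $z$ begins with $\#$ or a state letter, so neither $z$ nor $uz$ fits after a power of $u$. All later options are then $y$. The product is $u^{6\ell}$ or $u^{6\ell+2}$, a contradiction.

So the first two factors end just before the letter $q_1$ of cell $jn$, for some $0\le j\le3$.

Suppose a chain is entered just before a state letter $q$. Every option of its closing edge begins with 1 or $\#$. Hence the first nonempty factor of the chain is an instance of some $z_\tau$, where $\tau$ leaves $q$. The next letter is then $\#$. So the remaining factors of the chain are empty, except for the closing factor $\#$. We are now just before the target state of $\tau$.

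The factorization therefore spells a run. After $i$ chains with total weight $W$, it has reached cell
$$jn+6ni+(4n+1)W\equiv W\pmod n,$$
so the conditions of the run are met. The last factor must be an instance of $q_r(*\kappa)^{n-1}$, so the run ends in $q_r$. Counting cells gives
$$jn+6n\ell+(4n+1)W+n=(6\ell+1)n.$$
Since $0\le jn<4n+1$, this forces $W=0$. Conversely, an accepting run gives such a factorization with $j=0$.

The two claims and Lemma 4.2 give (iii). Finally, code the letters by distinct binary strings of one length, with $0\cdots00$ for 0 and $0\cdots01$ for 1, and replace $*$ by $0\cdots0*$. The coding is injective, so (i)–(iii) are preserved. □

A lexicon can only rearrange the words of a term, whereas the strings in $S(\pi)$ have different lengths. We shall spell such a string to the left of a marker and send the unused material to its right. To keep that material from revealing the choices made, all the functors involved are pronounced alike.

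**Lemma 4.5** *There are 2-valued $\mathrm{NL}\Diamond$ lexicons $G_n,G_n'$ over a fixed vocabulary, computable from $n\ge2$, such that*

(a) *$\Lambda L(G_n)\subseteq\Lambda L(G_n')$, with equality if and only if $n\notin H$;*

(b) *both satisfy the hypotheses of Lemma 3.5, and use modal operators only as prefixes $\Diamond\Box$ of primitive types.*

*There are also 3-valued lexicons without modalities that have these properties, in NL and in AB.*

**Proof.** We display a type by listing its arguments in the order in which they are taken:
$$(\,;C)=C,\qquad(/B,\Theta;C)=(\Theta;C)/B,\qquad(\backslash B,\Theta;C)=B\backslash(\Theta;C).$$

(i) *Core types.* The primitive types are the nodes of the graph, with $s$ as the source, together with $F,O,Z_0,Z_1,Y$, a type $X_e$ for each edge, and the types $P_i,Q_i$ used below. Write $X^-$ for $\Diamond\Box X$.

For a pattern $\alpha$, form two argument lists by reading it from its last symbol to its first and replacing the symbols as follows.

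| | $0$ | $1$ | $*$ |
|---|---|---|---|
| $L(\alpha)$ | $\backslash Z_0$ | $\backslash Z_1$ | $\backslash Y$ |
| $R(\alpha)$ | $/Z_0$ | $/Z_0$ | $/Y^-$ |

The *heads* are words $g$, $g_*$, and $a_e,b_e$ for each edge $e$. If $e$ leads from $p$ to $p'$ and has label $(x,y,z)$ in $S_n'$, their *core types* are:

$$\begin{array}{lll}
g:&(/F;Z_0),&(\backslash F;Z_1)\\
g_*:&(/F;Y^-),&(\backslash F;Y)\\
a_e:&(/F,\backslash X_e,R(x);\,p),&(/F,\backslash X_e^-,L(x);\,p)\\
b_e:&(/F,\backslash p',L(y),R(z);\,X_e),&(/F,\backslash p',R(y),L(z);\,X_e^-).
\end{array}$$

These serve for $G_n'$. For $G_n$, replace $L(x)$ by $R(x)$ in the second core type of $a_{e_0}$.

In the version without modalities, $Y^-$ and $X_e^-$ are new primitive types. Each of $g_*$ and $b_e$ then gets a third core type. It is a copy of the one with result $Y^-$ or $X_e^-$, with that result changed to $Y$ or $X_e$.

(ii) *The lexicon.* Enumerate the heads as $h_1,\dots,h_m$. Let $C_{ij}$ be the core types of $h_i$, with $j=0,1$ or $j=0,1,2$. Define the lists
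$$\Pi_0=/F,/F\qquad \Pi_1=\backslash F,/F\qquad \Pi_2=\backslash F,\backslash F$$
and the types
$$B_{ij}=(\backslash Q_i,\backslash P_{i-1},\dots,\backslash P_1,/P_{i+1},\dots,/P_m;\,C_{ij}),\qquad B'_{ij}=(\Pi_{2-j};B_{ij}).$$
With further words $w_i,d_{ij},f,o,c$, the entries are:

$$\begin{array}{ll}
h_i:&(\Pi_j;B'_{ij})\ \text{ for each } j\\
w_i:&(/B_{i0},\backslash O;P_i),\quad(\backslash O;Q_i)\\
d_{ij}:&s/B'_{ij}\\
f:&F\\
o:&O\\
c:&\text{the sink.}
\end{array}$$

The vocabulary does not depend on $n$. Each word has at most two types, or at most three in the version without modalities.

(iii) *Coercions.* Let $A$ be the type of a phrase, and let $B$ be an argument type of an entry. We claim that a proof of $\xi:A\Rightarrow t:B$ forces $A^\circ=B^\circ$ and $t=\xi$.

Erase the modalities. Every argument type in the lexicon then takes only primitive arguments. Attach those of $B^\circ$ to $A^\circ$, one after another, on the required sides. By Cut, the resulting antecedent proves the primitive result of $B^\circ$, with term $t\,\xi_1\cdots\xi_k$.

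Apply Lemma 3.3 to this sequent. A primitive type cannot be a functor, so $A^\circ$ takes the attached types in turn. Each of them is coerced to an argument type $D$ of $A^\circ$. If $D$ were not primitive, attaching its own arguments would give a provable sequent consisting only of primitive types, with at least two in the antecedent. This is impossible by Lemma 3.3.

So each $D$ is the attached type itself, and the two results also agree. Hence $A^\circ=B^\circ$ and $t\,\xi_1\cdots\xi_k=\xi\,\xi_1\cdots\xi_k$, which proves the claim.

For primitive $X$, the sequent $\Diamond\Box X\Rightarrow X$ is provable. The sequent $X\Rightarrow\Diamond\Box X$ is not, since no cut-free inference has it as conclusion.

(iv) *All heads are pronounced alike.* Only the types of $h_i$ take an argument $Q_i$. By (iii), an argument place $B_{i0}$ is therefore filled exactly by the term $h_iffff$ with the string $ffh_iff$. The phrases of type $P_i$ consequently all have the same term, and they have the string
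$$\rho_i=o\,w_i\,ff\,h_i\,ff.$$
The only phrase of type $Q_i$ has the term $w_io$ and the string $o\,w_i$.

When $h_i$ has taken its four words $f$, its argument $Q_i$ and its arguments $P_l$ for $l\ne i$, it has a core type $C_{ij}$. Its term is then a term $\mathbf h_i$ that does not depend on $j$. Its string is
$$\beta=\rho_1\cdots\rho_m,$$
which depends on neither $i$ nor $j$.

Similarly, an argument place $B'_{ij}$ is filled only from the $j$th entry of $h_i$, because the lists $\Pi_{2-j}$ are distinct. The word $d_{ij}$ thus contributes the single *test example*
$$\big(d_{ij}(h_iff),\quad d_{ij}\,f^{\,j}\,h_i\,f^{\,2-j}\big).$$
The test examples are the same for $G_n$ and $G_n'$.

(v) *The language.* Define a morphism $\gamma$ by $\gamma(0)=\beta f$ and $\gamma(1)=f\beta$. It is injective, since these strings have the same length and $\beta$ begins with $o$.

The places $Z_0$ and $Z_1$ are both filled by the term $\mathbf gf$, with strings $\gamma(0)$ and $\gamma(1)$ respectively. The places $Y$ and $Y^-$ are both filled by $\mathbf g_*f$. The place $Y$ admits either string, and $Y^-$ admits only $\gamma(0)$.

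It follows that $L(\alpha)$ and $R(\alpha)$ take the same sequence of terms. The list $L(\alpha)$ adds $\gamma(\sigma)$ on the left, for any instance $\sigma$ of $\alpha$. The list $R(\alpha)$ adds $(\beta f)^{|\alpha|}$ on the right.

For an edge $e$, the head $b_e$ contributes $y$ or $z$ on the left. The first core type of $a_e$ accepts either choice and adds nothing on the left. The second accepts only the choice $z$, and prefixes $x$ to it (or nothing, for $e_0$ in $G_n$). Everything else goes to the right as copies of $\beta f$, including the two heads themselves. The term does not depend on these choices.

Induction along paths now describes the remaining examples. Each complete path $\pi$ has a term $M_\pi$, the same for both lexicons, and distinct paths have distinct terms. Apart from the test examples, $\Lambda L(G_n)$ consists of the pairs
$$\big(M_\pi,\ \gamma(\sigma)\,c\,(\beta f)^k\big),\qquad\sigma\in S_n(\pi).$$
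Here $k$ is determined by $\pi$ and $|\sigma|$, because the string has as many words as $M_\pi$ has occurrences of constants. The same description holds for $G_n'$ with $S_n'$. The string determines $\sigma$, so Lemma 4.4 gives (a).

(vi) *Minimality.* Every example comes from a plain phrase, since the places $B_{i0}$ can be filled from the entry with $j=0$. In particular, the lexicons without modalities have the same languages in AB as in NL.

Let $D_0$ consist of the test examples and of finitely many further examples, chosen so that for each $i$ both $w_io$ and $w_i(h_iffff)$ occur as subterms. This is possible by Lemma 4.4(i). Consider any lexicon that generates $D_0$. By Lemmas 3.3 and 3.4, each subterm of these examples is the term of a subphrase.

The test example for $d_{ij}$ requires a type of $h_i$ that takes exactly $j$ of its first two arguments on the left. So $h_i$ needs a separate type for each $j$.

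In every sentence, $w_i$ is preceded by $o$ and followed by $f$. Hence $w_io$ requires a type that takes its first argument on the left, and $w_i(h_iffff)$ requires one that takes it on the right. So $w_i$ needs two types.

Every other word occurs in $D_0$ and needs one type. No lexicon with fewer entries therefore generates $D_0$, which gives (b). □

**Theorem 4.6** *For a suitable fixed vocabulary, let $\mathcal G$ be any one of the following classes:*

(i) *the 2-valued lexicons in $\mathrm{Rng}(\mathrm{LCTL})$ for $\mathrm{NL}\Diamond$, under the finitary restriction of Section 3.2;*

(ii) *the 3-valued lexicons in $\mathrm{Rng}(\mathrm{LCTL})$ for NL, or for AB.*

*Then for every total recursive function $\chi$ there are $G,G'\in\mathcal G$ with $\Lambda L(G)\subsetneq\Lambda L(G')$ that have the same examples of length at most $\chi(\max(\|G\|,\|G'\|))$.*

**Proof.** Suppose that this fails for some $\chi$, which we may take to be nondecreasing. Apply Lemma 3.5 to the lexicons of Lemma 4.5. The resulting $\hat G_n,\hat G'_n$ belong to $\mathcal G$, have the same languages as $G_n,G_n'$, and are no larger.

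Hence $n\in H$ if and only if $G_n$ and $G_n'$ differ on an example of length at most $\chi(\max(\|G_n\|,\|G_n'\|))$. This condition is decidable, contrary to Lemma 4.2. □

**Corollary 4.7** *Let $\mathcal G$ be as in Theorem 4.6, let $\varphi$ be any learning function, computable or not, and let $\chi$ be total recursive. Present each language in order of length, with ties broken in a fixed way. Then for some $G\in\mathcal G$, the function $\varphi$ fails to give a correct lexicon at a stage when it has seen every example of length at most $\chi(\|G\|)$.*

**Proof.** We may assume that $\chi$ is nondecreasing. Take the pair supplied by Theorem 4.6. The two presentations coincide through all the examples of length at most $\chi(\max(\|G\|,\|G'\|))$. At the end of this common part, $\varphi$ is correct for at most one of the two lexicons. □

The argument is unaffected if the learner is also told which pairs of each length are *not* examples.

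The classes $\mathcal G$ are learnable by [8, Corollary 4.11]. Theorem 4.6 shows that the point at which proper sublanguages disappear, called $m$ in the proof of [8, Theorem 4.10], has no recursive bound in the size of the target. This is so even when the $i$th sample contains every example of length at most $i$.

### 4.2 Positive results

In this subsection the vocabulary is arbitrary, and so is the placement of modal operators. The first proof uses the multilinear method of Seidl, Maneth and Kemper [18] for deterministic transducers.

**Theorem 4.8** *Let $G,G'$ be rigid $\mathrm{NL}\Diamond$ lexicons of size at most $N$. If $\Lambda L(G)\setminus\Lambda L(G')$ is nonempty, it has a member of length at most $2^{8N(N+1)}$.*

**Proof.** By Lemma 3.4 and induction, a phrase term has at most one type and one string in a rigid lexicon. Give a phrase term $E$ of $G$ the *state* $(A,A')$, consisting of its types in $G$ and $G'$, with $A'=\bot$ if it is not a phrase term of $G'$. The types of phrases are subformulas of entries, so there are at most $N(N+1)$ states.

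Number the words $1,\dots,b-1$, and send word $i$ to the matrix $\begin{pmatrix}b&i\\0&1\end{pmatrix}$. This extends to an injective morphism from strings to invertible rational matrices. Let $\nu(E)\in\mathbb Q^8$ be the pair of matrices of the strings of $E$ in $G$ and $G'$, the second being zero if $A'=\bot$.

For a state $q$, let $U_h(q)$ be the span of the vectors $\nu(E)$, where $E$ has state $q$ and its steps are nested to depth at most $h$.

Fix a coercion $t$. The states of $E_1$ and $E_2$ determine whether $E_1(t[E_2/\xi])$ is a phrase term, its state, and the order of concatenation in each lexicon. Its vector is then a bilinear function of $\nu(E_1)$ and $\nu(E_2)$. So the family $U_{h+1}$ is determined by the family $U_h$, in a way that does not depend on $h$. The spaces increase with $h$, and their dimensions sum to at most $h_0=8N(N+1)$. They are therefore constant from $h_0$ on.

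Let $q=(A,A')$ be the state of an example in the difference. If $A'=\bot$, or if $A'\Rightarrow s$ is unprovable, then every term of state $q$ gives an example in the difference. One such term has depth at most $h_0$, since $U_{h_0}(q)\ne0$.

Otherwise the two strings of the example's term differ. Subtraction of the two matrices is then a nonzero linear map on $U_{h_0}(q)$. So some term of state $q$ and depth at most $h_0$ also has two different strings.

In either case we have an example of length at most $2^{h_0}$. □

For trees, the matching of subterms with subtrees is in doubt only where two sisters have the same length. The next proof shortens an example while avoiding such ties. A similar concern arises for tree automata with constraints between sisters [4].

**Theorem 4.9** *Let $G,G'$ be any $\mathrm{NL}\Diamond$ lexicons of size at most $N$, and put $K=N2^N$. If $G$ generates a term-labeled tree that $G'$ does not, then it generates such a tree of length at most $(K+1)^K$.*

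**Proof.** The *profile* of a phrase $(E,T,A)$ of $G$ is $(A,\Sigma)$, where $\Sigma$ is the set of all $A'$ such that $(E,T,A')$ is a phrase of $G'$. The phrase *meets* every pair $(A,\Sigma')$ with $\Sigma\subseteq\Sigma'$. Restricting to subformulas of entries leaves at most $K$ pairs.

(i) Suppose a phrase is built by a step from two constituents. Replace each constituent by a phrase that meets its profile, in such a way that the two replacements have different lengths. We claim that the same step builds a phrase that meets the original profile.

By Lemma 3.4, any analysis of the new term and tree in $G'$ uses the same two subterms and the same coercion. Since the lengths differ, it matches these subterms to the two subtrees as $G$ does. The types it gives them are also types of the original constituents in $G'$. Its result type is therefore a type of the original term and tree in $G'$, as claimed.

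(ii) For $b\ge1$, let $\mathcal R_b$ be the set of pairs met by phrases of length at most $b$. Suppose some profile lies outside $\mathcal R_b$, and take a shortest phrase with such a profile. Its length exceeds $b$. Descend through constituents of length greater than $b$ for as long as possible. The last phrase reached has length at most $2b$.

By minimality, the profiles of the sisters along this descent lie in $\mathcal R_b$. Replace each sister by a phrase of length at most $b$ that meets its profile. By (i), each upward step now turns any phrase longer than $b$ that meets the lower profile into a phrase that meets the upper profile, and it adds at most $b$ words.

Omit the steps between repeated profiles. At most $K-1$ steps remain, so the original profile is met by a phrase of length at most $2b+(K-1)b$. Thus $\mathcal R_{(K+1)b}$ properly contains $\mathcal R_b$.

(iii) There are at most $K$ pairs, so every profile lies in $\mathcal R_b$ for $b=(K+1)^K$. By Lemma 3.3, an example in the difference has a profile $(A,\Sigma)$ in which $A$ proves $s$ and no member of $\Sigma$ does. Any phrase that meets this profile is again an example in the difference. □

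Inclusion and equivalence are thus decidable in both of these settings. By Lemma 4.5, both are undecidable for the term-labeled strings of 2-valued $\mathrm{NL}\Diamond$ lexicons over a fixed vocabulary.

## 5 Concluding remarks

For $\mathrm{NL}\Diamond$ the threshold is exact. The length of a shortest term-labeled string separating two inequivalent $k$-valued lexicons is recursively bounded in their size, over every vocabulary, if and only if $k=1$. Preferring lexicons of least cardinality does not restore a bound, but supplying constituent structure does. This gives a formal reason for using term-labeled trees, as in [9].

The 3-valued lexicons of Lemma 4.5 contain no modal operators, so their cut-free proofs contain no brackets $\langle\,\rangle$. Their languages are therefore unchanged in any cut-free extension by structural rules that require such a bracket in the conclusion, such as the controlled associativity of [8]. Equivalence of 3-valued lexicons remains undecidable in all these logics.

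The lower bound concerns exact identification in the worst case, and it uses sentences in which words are repeated many times. It does not exclude efficient approximate learning. We leave open whether 2-valued lexicons without modalities admit a recursive bound, and whether the two upper bounds are tight.
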